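# The cost of stabilizing random recurrent networks with correlated rank-one structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-one structure that is correlated with the random connectivity of a network can place a few eigenvalues at will, but its norm grows exponentially with their number. To stabilize the silent state of a chaotic network, one has to move a finite fraction of all $N$ eigenvalues. Here we prove that this can nevertheless be done at polynomial cost, and we determine the exponent. For Gaussian connectivity of strength $g>1$ and a random feedback direction, the least Frobenius norm of a stabilizing rank-one structure is $N^{\arccos(1/g)/2\pi+o(1)}$. This is far below the norm $g\sqrt N$ of the random part. More generally, confining the spectrum to a star-shaped region costs $N^{\omega/2+o(1)}$, where $\omega$ is the fraction of the edge of the bulk that lies outside the region. The cost is thus set by the edge of the spectrum, and not by the number of eigenvalues that have to move. The resulting stability is fragile: small deviations can be amplified exponentially in $N$ before they decay.

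## I. Introduction

Trained neural circuits are often modeled by adding a low-rank matrix to a random one [1–3]. The random part determines a bulk of eigenvalues, and the silent state gives way to chaos once this bulk crosses the stability line [4]. The low-rank part is what learning adjusts. It is therefore natural to ask how much control it has over the bulk.

A bounded low-rank term that is independent of the random part only adds outliers [5,6]; see Ref. [7] for a survey and recent results. Such a term can suppress chaos by driving the neurons into saturation [2], but it cannot make the origin stable. Schuessler *et al.* [1] showed that a *correlated* rank-one term can create several outliers, and computed the least norm needed to do so. They found that this norm grows exponentially with the number of outliers, and they saw no change of the bulk in their simulations. A related construction was used for thalamic loops [8].

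In control theory, a rank-one term with one free vector is a single-input state feedback. Generically it can assign any spectrum [9]. The required gain can be huge, and it depends strongly on the choice of the target eigenvalues [10]. To our knowledge, neither literature has determined the least gain that stabilizes a large random network, or even whether it is polynomial in the network size.

Here we answer this question. The least norm is a power of the network size, with an exponent that varies continuously with the strength of the random connectivity. We obtain it from a general law for confining the spectrum to a region of the plane. The main text states the results and explains the mechanism. Complete proofs are given in the appendices.

## II. Network model

We consider the network of Ref. [1],
$$\dot x=-x+(J+P)\tanh(x),\qquad P=mn^T .\tag{1}$$
The entries $J_{ij}\sim\mathcal N(0,g^2/N)$ and $m_i\sim\mathcal N(0,1)$ are independent. The vector $n\in\mathbb R^N$ may depend on $J$ and $m$ in any way. We measure the structure by its Frobenius norm $\|P\|=\|m\|\|n\|$. For comparison, $\|J\|\approx g\sqrt N$.

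The origin is linearly stable if all eigenvalues of $J+P$ have real part below one. The eigenvalues of $J$ fill the disk of radius $g$, so for $g>1$ a finite fraction of them is unstable. For a region $\Omega\subset\mathbb C$, we define the cost
$$\mathcal C(\Omega)=\inf\{\|mn^T\| : \text{all eigenvalues of } (J+mn^T)/g \text{ lie in }\Omega\}.\tag{2}$$

We write $\mathbb D$ for the open unit disk and $\mathbb T$ for the unit circle. An event holds with high probability (w.h.p.) if its probability tends to one as $N\to\infty$. Constants may depend on every parameter that does not depend on $N$.

## III. Linear dynamics around the origin

### A. Confining the spectrum

Our main result is the following.

**Theorem.** *Let $\Omega$ be open, symmetric under complex conjugation, and star-shaped with respect to $0\in\Omega$. Assume that its boundary meets $\mathbb T$ in a set of length zero. Let $\omega$ be the fraction of $\mathbb T$ that lies outside $\Omega$. Then, in probability,*
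$$\frac{\log\,(1+\mathcal C(\Omega))}{\log N}\longrightarrow\frac\omega2 .\tag{3}$$

The shape of $\Omega$ away from the circle plays no role. For example, shrinking the spectral radius by one percent and by ninety-nine percent both cost $N^{1/2+o(1)}$.

### B. Stabilizing the origin

Let $\mathcal C_{\lambda_0}$ be the cost of bringing all eigenvalues of $J+P$ into the half-plane $\operatorname{Re}\lambda<\lambda_0$. There are three regimes. With high probability,
$$1+\mathcal C_{\lambda_0}=\begin{cases}N^{\arccos(\lambda_0/g)/2\pi+o(1)}, & 0<\lambda_0\le g,\\ N^{1/2+o(1)}, & \lambda_0=0,\\ e^{\Theta(N)}, & \lambda_0<0.\end{cases}\tag{4}$$
The first line is a case of the theorem. The other two are proved in Appendix F.

Stability of the origin corresponds to $\lambda_0=1$. For $g>1$, the least stabilizing structure thus has norm
$$\|mn^T\|=N^{\arccos(1/g)/2\pi+o(1)} .\tag{5}$$
The exponent is $1/8$ for $g=\sqrt2$ and $1/6$ for $g=2$, and it stays below $1/4$ for every $g$. Structures of bounded norm, the scaling used in Refs. [1,2], can therefore never stabilize the origin. Yet a change that is a vanishing fraction of a typical synaptic weight is enough.

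The obvious strategy does much worse. If one keeps the stable eigenvalues of $J$ in place and moves only the unstable ones, the cost is exponential in $N$ (Appendix F). A cheap structure has to move stable eigenvalues, too.

### C. Transient amplification

For $g>1$ there is a $c>0$ such that, w.h.p., every stabilizing $P$ obeys
$$\sup_{t\ge0}\big\|e^{t(J+P-1)}\big\|_{\rm op}\ge \frac{e^{cN}}{(1+\|P\|)^2}.\tag{6}$$
This is an instance of the classical limits of feedback on unstable systems [11], and we include the short proof in Appendix F. Cheap stabilization therefore comes with exponentially large transients.

## IV. Origin of the exponent

### A. A norm on characteristic polynomials

Put $X=J/g$, $b=m/\|m\|$ and $f=\|m\|n/g$. Then $J+P=g(X+bf^T)$ and $\|P\|=g\|f\|$.

Let $H$ be an infinite lower Hessenberg matrix, with indices starting at zero and independent entries
$$H_{k,k+1}=\chi_{k+1}/\sqrt N,\qquad H_{kj}\sim\mathcal N(0,1/N)\quad(j\le k).$$
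Here $\chi_k$ is a chi variable with $k$ degrees of freedom. Let $H_d$ be the leading $d\times d$ block and $b_d$ the last coordinate vector of $\mathbb R^d$. Consider a $d\times d$ matrix with independent $\mathcal N(0,1/N)$ entries, together with an independent unit vector. Householder reduction turns this pair, by an orthogonal change of basis, into a pair distributed as $(H_d,b_d)$ [12]. We take $(H_N,b_N)$ to be the reduced form of $(X,b)$.

Define polynomials $p_k$ of degree $k$ by
$$zp_k=\sum_{j\le k+1}H_{kj}p_j ,$$
normalized so that $p_N$ is monic. Their leading coefficients satisfy $\ell_N=1$ and $\ell_k=\ell_{k+1}\chi_{k+1}/\sqrt N$. The recursion says that $(z-H_d)(p_0,\dots,p_{d-1})^T=H_{d-1,d}\,p_d\,b_d$. Hence $p_d=\ell_d\det(z-H_d)$ and
$$y^T(z-H_d)^{-1}b_d=\frac{\sum_{k<d}y_kp_k(z)}{H_{d-1,d}\,p_d(z)} .\tag{7}$$
In particular, $p:=p_N$ is the characteristic polynomial of $X$.

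For a complex polynomial $q$, let $\|q\|_*$ be the Euclidean norm of its coefficients in the basis $(p_k)$. By the matrix determinant lemma and Eq. (7), the characteristic polynomial $q$ of $X+bf^T$ satisfies
$$q=p-\frac{\sqrt N}{\chi_N}\sum_{k<N}f_kp_k,\qquad \|q\|_*^2=1+\frac N{\chi_N^2}\|f\|^2 ,\tag{8}$$
where $f$ is written in the reduced basis. Every real monic $q$ of degree $N$ arises in this way, and $\chi_N^2/N\to1$. The theorem thus says that the least $\|q\|_*$ among such polynomials with all zeros in $\Omega$ is $N^{\omega/2+o(1)}$.

### B. Keeping and removing the bulk

Fix $0<\epsilon\le1/20$ and put $K=\lceil N^\epsilon\rceil$. A polynomial that keeps the bulk, $q=pS$ with $S$ of degree $O(\log N)$, has a norm at most $N^{o(1)}$ times the size of $S$ (Appendix A).

Removing the bulk costs an extra factor $\sqrt N$. With high probability, every Laurent polynomial $F=\sum_{|k|\le K}c_kz^k$ satisfies
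$$K^{-4}\sqrt N\,\|c\|\le\|z^NF\|_*\le K\sqrt N\,\|c\| .\tag{9}$$
This follows from an exact description of the vectors $X^{-1}b,X^{-2}b,\dots$ (Appendix B). The same description gives the cost of making $J+P$ nilpotent. In that case $\|P\|/\|J\|$ converges in law to $1/|\xi|$, with $\xi$ standard normal.

### C. Balancing the two along the edge

The two prices apply locally along the edge of the bulk. Write $h=q/z^N$ and $\|q\|_*=N^a$. Up to factors $N^{o(1)}$, we have $|h|\le N^a$ on average along the edge, and $|h|\le N^{a-1/2}$ on arcs near which $q$ has no zeros. On the other hand, $h(\infty)=1$, so Jensen's formula makes the mean of $\log|h|$ nonnegative. Therefore
$$0\le\omega\,(a-\tfrac12)+(1-\omega)\,a,\qquad\text{that is,}\qquad a\ge\omega/2 .\tag{10}$$
This is the mechanism of Szegő's extremal problem [13], with weight $N$ on the forbidden arcs and weight one elsewhere. Appendix C makes the argument precise.

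To attain the bound, we prescribe a function $h$ that saturates both inequalities and has no zeros outside $\Omega$. We realize it approximately by a polynomial that keeps a thin layer of the bulk along the allowed arcs (Appendix D). We then correct the error by solving a $\bar\partial$ equation, in a way that creates no zeros outside $\Omega$ (Appendix E).

## V. Discussion

We asked how strong a correlated rank-one structure must be to pull the bulk of a random network into a given region. The answer is a power of $N$ that depends only on how much of the edge has to go. This is very different from the exponential cost of outliers found in Ref. [1]. Each outlier multiplies the norm by a fixed factor, whereas eigenvalues that are rearranged inside the bulk can be moved collectively.

Our results concern linear stability. In view of Eq. (6), we do not claim that the stabilized origin attracts typical trajectories of the nonlinear network. We also do not quantify the $o(1)$ in the exponent, which may be sizable for networks of realistic size.

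Several questions remain open. The proof uses the rotational invariance of Gaussian connectivity, and we do not know whether the exponent is universal. As in echo state and FORCE learning [3], we adjusted only $n$. Optimizing $m$ as well, or increasing the rank, may lower the exponent.

## Appendix A: General estimates

Define
$$U(z)=\begin{cases}(|z|^2-1)/2,&|z|\le1,\\ \log|z|,&|z|\ge1,\end{cases}\qquad \mu_k=\inf_{0<r\le1}r^{-k}e^{NU(r)} .$$
We have $\mu_k^2=e^{k-N}(N/k)^k$ for $k\le N$, and $\mu_k=1$ for $k\ge N$. For $k\le N$, put $\sigma_k^2=\mathbb E\,\ell_k^2=N!\,N^{k-N}/k!\le1$. Stirling's formula gives $1\le\sigma_k^2/\mu_k^2\le e\sqrt N$.

**Lemma 1.** *Fix $c,\eta>0$. With high probability, all polynomials $q$ of degree at most $N$ satisfy*
$$|q(z)|\le N^4\|q\|_*\,e^{NU(z)}\quad(z\in\mathbb C),\tag{A1}$$
$$\frac1{2\pi}\int_0^{2\pi}|q(re^{i\theta})|^2r^{-2N}d\theta\le K^4\|q\|_*^2\quad(r=1+1/K),\tag{A2}$$
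$$\|z^kq\|_*\le K\|q\|_*\quad(0\le k\le c\log N).\tag{A3}$$
*Moreover, w.h.p.,*
$$|z^N/p(z)|\le N^\eta\quad(|z|\ge1+\eta).\tag{A4}$$

*Proof.* Let $p_{kj}$ be the coefficient of $z^j$ in $p_k$, for $j\le k\le N$. Up to sign, it is $\ell_k$ times the sum of the principal minors of size $k-j$ of an independent $k\times k$ Gaussian matrix. These minors are orthogonal in $L^2$, with second moment $(k-j)!/N^{k-j}$. Hence $\mathbb E\,p_{kj}^2=\sigma_j^2$.

By Markov's inequality, w.h.p. $|p_{kj}|\le N^2\mu_j$ for all $j\le k\le N$. Since $\mu_j|z|^j\le e^{NU(z)}$, this gives (A1). The left side of (A2) is at most $\|q\|_*^2\sum_{j\le k\le N}p_{kj}^2r^{2(j-N)}$. The sum has expectation at most $(1-r^{-2})^{-2}=O(K^2)$, which gives (A2).

For (A3), take $d=N+\lceil c\log N\rceil+1$. Multiplication by $z$ acts on the coefficient vectors in question as $H_d^T$. Bai and Yin [14] proved that a $d\times d$ matrix $G$ with independent standard normal entries has $\limsup_{d}\|(G/\sqrt d)^j\|_{\rm op}\le j+1$ almost surely, for every fixed $j$. Thus w.h.p. $\|H_d^k\|_{\rm op}\le3^j(j+2)^{k/j}$ for all $k$. For a large fixed $j$, this is at most $K$ when $k\le c\log N$. The same theorem shows that w.h.p. $\|X\|_{\rm op}\le3$ and that $X$ has spectral radius at most $1+\eta/2$.

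Finally, the mean square of $p/z^N$ on $|z|=1+\eta/3$ has bounded expectation, as in Ref. [15]. So w.h.p. $|p/z^N|<\log N$ for $|z|\ge1+\eta/2$. The function $\log\log N-\log|p/z^N|$ is then positive and harmonic for $|z|>1+\eta/2$, and equals $\log\log N$ at infinity. Harnack's inequality gives (A4). ∎

## Appendix B: Norm of monomials

**Lemma 2.** *(i) The variable $\ell_k\|z^k\|_*$ is distributed as $1/|\beta|$, where $\beta$ is a coordinate of a uniform unit vector in $\mathbb R^{k+1}$.*

*(ii) Equation (9) holds w.h.p.*

*(iii) With high probability, for all $k\le N+K$ and all $q$ of degree at most $N+K$,*
$$\|z^k\|_*\le N^4/\mu_k,\qquad \|q\|_*^2\le N^{12}\int_{\mathbb D}|q|^2e^{-2NU}dA .\tag{B1}$$

Part (i) with $k=N$, together with Eq. (8), gives the law of the nilpotent structure stated in Sec. IV B.

*Proof.* **Reduction to a flag.** Let $v$ be a unit vector orthogonal to $H_d^{-1}b_d,\dots,H_d^{-(d-1)}b_d$. Then $v^T(z-H_d)^{-1}b_d=O(z^{d-1})$ at zero, so Eq. (7) gives
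$$\sum_{j<d}v_jp_j=\ell_{d-1}(v^Tb_d)\,z^{d-1}.$$
Multiplication by $z$ acts as $H_d^T$ on polynomials of degree at most $d-2$. With $y_k=(H_d^T)^{-k}v$, it follows that
$$\ell_{d-1}\Big\|\sum_{k<d}c_kz^{d-1-k}\Big\|_*=\frac{\|\sum_{k<d}c_ky_k\|}{|v^Tb_d|}.\tag{B2}$$
The right side is invariant under orthogonal changes of basis. We may therefore replace $(H_d,b_d)$ by $(G/\sqrt N,b)$, where $G$ is a standard Gaussian $d\times d$ matrix and, in this appendix only, $b$ is a fixed unit vector.

**Law of the flag.** The flag spanned by $G^{-1}b,G^{-2}b,\dots$ is the one used in deadbeat control [16]. We construct $G$ together with this flag.

Let $G'=RV^T$ be the RQ decomposition of a standard Gaussian matrix. By Bartlett's decomposition, $V=(v_1,\dots,v_d)$ is Haar orthogonal and independent of the upper triangular matrix $R$. The entries of $R$ are independent, with $R_{jj}$ distributed as $\chi_j$ and standard normal entries above the diagonal. Let $W=(w_1,\dots,w_d)$ be the Gram–Schmidt orthonormalization of $(b,v_1,\dots,v_{d-1})$. We claim that $G=WG'$ is standard Gaussian.

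Let $W_k$ be an orthogonal matrix that has first columns $w_1,\dots,w_k$ and depends only on $v_1,\dots,v_{k-1}$. Then $W_{k+1}=W_kO_k$, where $O_k$ fixes the first $k$ coordinate vectors and depends only on $v_1,\dots,v_k$. The vectors $v_1,\dots,v_k$ are functions of the first $k$ columns of $G'^{-1}=VR^{-1}$. These columns do not change when $G'$ is multiplied on the left by an orthogonal matrix fixing the first $k$ coordinate vectors. The conditional law of $G'$ given $v_1,\dots,v_k$ is therefore invariant under all such multiplications. Hence $W_{k+1}G'$ and $W_kG'$ have the same law. Since $W_1$ is deterministic and $W_d=W$, the claim follows.

By construction, $G$ maps $\operatorname{span}(v_1,\dots,v_j)$ onto $\operatorname{span}(b,v_1,\dots,v_{j-1})$. By induction, $G^{-j}b\in\operatorname{span}(v_1,\dots,v_j)$, so we can take $v=v_d$. This vector is uniform on the sphere, and (B2) proves (i).

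**Proof of (ii).** Take $d=N+K+1$. Since $K^2/N\to0$, we have $\ell_{d-1}\to1$ in probability. Also, w.h.p. $K^{-1/4}\le\sqrt N\,|v_d^Tb|\le K^{1/4}$. By (B2), it suffices to show that w.h.p.
$$\tfrac12K^{-3}\|c\|\le\Big\|\sum_{k\le2K}c_ky_k\Big\|\le2\sqrt{2K+1}\,\|c\|\qquad\text{for all }c .\tag{B3}$$

Let $O=WV^T$, so that $Ov_j=w_j$. Then $y_{k+1}=O\,(\sqrt N\,VR^{-T}V^T)\,y_k$. The factor in brackets preserves the span of the last $j$ vectors $v_i$, for every $j$. The factor $O$ maps this span into the span of the last $j+1$ vectors.

The lower right block of $R-\sqrt N\,I$ of size $2K+1$ has expected squared Frobenius norm $O(K^2)$. So w.h.p. the bracket is within $K^{3/2}/\sqrt N$ of the identity on the span of the last $2K+1$ vectors. It follows that $\|y_k-O^kv_d\|\le K^3/\sqrt N$ for $k\le2K$. Writing $c(z)=\sum_k c_kz^k$, we obtain
$$\Big\|\sum_{k\le2K}c_ky_k-c(O)v_d\Big\|\le K^4N^{-1/2}\|c\| .$$
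Since $K^7\ll\sqrt N$ and $O$ is orthogonal, it only remains to prove that $\|c(O)v_d\|\ge K^{-3}\|c\|$.

Write the projection of $b$ on $\operatorname{span}(v_j,\dots,v_d)$ as $s_ju_j$, with $s_j>0$ and $\|u_j\|=1$. Put $\alpha_j=v_j^Tb/s_j$ and $\rho_j=s_{j+1}/s_j$. Then
$$u_j=\alpha_jv_j+\rho_ju_{j+1},\qquad Ov_{j+1}=\rho_jv_j-\alpha_ju_{j+1}.$$
Solving for $v_j$ and $u_j$ gives $v_j=(s_j/s_d)A_j(O)v_d$ and $u_j=(s_j/s_d)B_j(O)v_d$, where $A_d=1$, $B_d=\pm1$ and
$$A_j=zA_{j+1}+\alpha_jB_{j+1},\qquad B_j=\alpha_jzA_{j+1}+B_{j+1}.$$
This is a Szegő recursion with independent coefficients, similar to those of Ref. [17]. Indeed, $V^Tb$ is uniform on the sphere. Thus $\alpha_j$ is symmetric and independent of $(A_{j+1},B_{j+1})$, with $\mathbb E\alpha_j^2=1/(d-j+1)$. The Euclidean norms of the coefficient vectors therefore obey
$$\mathbb E\|A_j\|^2=\mathbb E\|B_j\|^2=(d-j+2)/2 .$$

Hence w.h.p. $\sum_{j\ge d-2K}\|A_j\|^2\le K^3$ and $s_{d-2K}^2/s_d^2\le K^3$. The polynomial $A_j$ is monic of degree $d-j$, so we can expand $c(z)=\sum_{j\ge d-2K}x_j(s_j/s_d)A_j(z)$. Then $\|c(O)v_d\|=\|x\|$, and Cauchy–Schwarz gives $\|c\|\le K^3\|x\|$. This proves (B3).

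**Proof of (iii).** In (i), we have $\mathbb P(|\beta|\le N^{-2})=O(N^{-3/2})$ for $k\le N$. Moreover,
$$\mathbb E\,\frac{\sigma_k^2}{\ell_k^2}=\frac{N(N-1)}{k(k-1)}\qquad(2\le k\le N).$$
The cases $k=0,1$ differ from $k=2$ by tight factors. So w.h.p. $\ell_k\ge N^{-2}\sigma_k\ge N^{-2}\mu_k$ for all $k\le N$. This gives the first bound in (B1) for $k\le N$. For larger $k$ it follows from (ii).

The monomials are orthogonal for the weight $e^{-2NU}$, and
$$\int_{\mathbb D}|z|^{2k}e^{-2NU}dA=\pi\int_0^1x^ke^{N(1-x)}dx\ge\frac1{N\mu_k^2}\qquad(k\le2N).$$
For $k<N$, this is seen by restricting to $k\le Nx\le k+1$. For $k\ge N$, drop the exponential. The second bound in (B1) now follows from the first by the triangle inequality. ∎

## Appendix C: Lower bound

**Lemma 3.** *Fix $0<\delta\le1/2$. With high probability, the following holds for every monic $q$ of degree $N$ with $\|q\|_*\le N$ and every $\zeta\in\mathbb T$. If $q$ has no zeros in the disk $B(\zeta,\delta)$, then $h=q/z^N$ satisfies*
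$$|h(r\zeta)|\le K^6N^{-1/2}\|q\|_*\qquad(1\le r\le1+1/K).\tag{C1}$$

*Proof.* We first show that $h$ varies slowly near $\zeta$. By (A1), $\log|h|\le5\log N$ for $|z|\ge1$. The mean of $\log|h|$ over any circle centered at zero is nonnegative. So the mean of $\big|\log|h|\big|$ is at most $10\log N$ on every such circle of radius at least one.

Put $s=\delta/4$ and $z_0=(1+s)\zeta$. The function $\log|h|$ is harmonic on $B(z_0,s)$, with $L^1$ norm $O(\log N)$. Hence $|h'/h|=O(\log N)$ on $B(z_0,(1-\eta)s)$ for any fixed $\eta>0$. Summing over the zeros and the pole of $h$ gives $|h'/h|\le2N/s$ on $B(z_0,2s)$. If $\eta$ is small in terms of $\epsilon$, Hadamard's three-circle theorem gives $|h'/h|\le K$ on $B(z_0,(1+\eta)s)$. In particular,
$$|h'/h|\le K\quad\text{on }B(\zeta,3\rho),\qquad\rho=\eta s/3 .\tag{C2}$$

Next we localize with $\psi(z)=\big((1+\bar\zeta z)/2\big)^L$. For $|z|\le1$, we have $|1+\bar\zeta z|^2\le4-|z-\zeta|^2$. We can thus choose $L=O(\log N)$ so that $|\psi|\le N^{-12}$ on $\overline{\mathbb D}\setminus B(\zeta,\rho)$.

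Write $\psi q=\sum_ja_jz^j$, and let $j<N-K$ and $0<r\le1$. We compute $a_j$ by Cauchy's formula on the boundary of $B(0,r)\setminus B(\zeta,\rho)$. On this contour $|\psi|\le N^{-12}$. By (C2), the function $|qz^{-j}|=|hz^{N-j}|$ increases along rays in $B(\zeta,3\rho)\cap\overline{\mathbb D}$. Its values on the contour are therefore bounded by its maximum on $|z|=r$. By (A1), this maximum is at most $N^5r^{-j}e^{NU(r)}$. Optimizing over $r$ gives $|a_j|\le2N^{-7}\mu_j$.

The polynomial $E=\sum_{j<N-K}a_jz^j$ thus has $|E(\zeta)|\le2N^{-6}$, and $\|E\|_*\le1$ by (B1). The remainder $\psi q-E$ has the form $z^NF$ of Eq. (9). The coefficients of $\psi$ have absolute sum one, and $\|q\|_*\ge1$, so (A3) gives $\|z^NF\|_*\le2K\|q\|_*$. Since $\psi(\zeta)=1$, the lower bound in Eq. (9) yields
$$|h(\zeta)|\le2\sqrt{2K+1}\,K^5N^{-1/2}\|q\|_*+2N^{-6}.$$
By (C2), moving from $\zeta$ to $r\zeta$ changes $|h|$ by at most a factor $e$. ∎

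We now prove the lower bound of the theorem. Let $\omega_\delta$ be the fraction of $\mathbb T$ at distance at least $\delta$ from $\Omega$. By the assumption on the boundary, $\omega_\delta\to\omega$ as $\delta\to0$. Let $w=N$ on this part of the circle and $w=1$ elsewhere.

Let $q$ be monic of degree $N$ with all zeros in $\Omega$. We may assume $\|q\|_*\le N$. Denote by $\langle\cdot\rangle$ the angular mean, with $h$ evaluated at radius $1+1/K$. Jensen's formula, the inequality of arithmetic and geometric means, (C1) and (A2) give
$$N^{\omega_\delta}\le\exp\big\langle\log(w|h|^2)\big\rangle\le\big\langle w|h|^2\big\rangle\le(K^{12}+K^4)\,\|q\|_*^2 .$$
Since $\delta$ and $\epsilon$ are arbitrarily small, $\|q\|_*\ge N^{\omega/2-o(1)}$. ∎

## Appendix D: Poles inside the bulk

For a complex measure $\nu$, let $|\nu|$ be its total variation and $\hat\nu(z)=\int d\nu(\zeta)/(z-\zeta)$. The next lemma says that the network can cheaply imitate any distribution of poles inside the bulk.

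**Lemma 4.** *Let $A\subset\mathbb D$ be compact and symmetric under conjugation, and fix $\eta,M>0$. With high probability, for every $\nu$ on $A$ there is a polynomial $q_\nu$ of degree less than $N$ such that*
$$\|q_\nu\|_*\le N^\epsilon|\nu|,\qquad|q_\nu(z)/p(z)-\hat\nu(z)|\le N^{-M}|\nu|\quad\text{for }\operatorname{dist}(z,A)\ge\eta .$$

We use two published results.

- The local circular law [18, Theorem 2.2] has the following consequence. For fixed $0<\gamma<1/2$, a disk of radius $N^{-\gamma}$ centered in $A$ contains at least $N^{1-3\gamma}$ eigenvalues of $X$, except with probability smaller than any power of $1/N$.
- Consider the real Schur form of $X$, with the diagonal blocks ordered by a rule that depends only on the eigenvalues. It can be chosen so that, given the diagonal blocks, the entries above them are independent $\mathcal N(0,1/N)$. This holds because the Jacobian of the decomposition depends only on the diagonal blocks [19].

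*Proof.* By Eq. (7), it suffices to approximate $\hat\nu$ by $y^T(z-X)^{-1}b$ with $y\in\mathbb C^N$ and $\|y\|\le\frac12N^\epsilon|\nu|$. Let $A_s$ be the closed $s$-neighborhood of $A$, and put $\gamma=\epsilon/4$.

We prove the following step for any small fixed $s>0$. With high probability, for every $\nu$ on $A$ there are a vector $y$ and a measure $\nu'$ on $A_{4s}$ with
$$\hat\nu=y^T(z-X)^{-1}b+\widehat{\nu'}\ \text{ outside }A_{4s},\qquad\|y\|\le2N^{3\gamma}|\nu|,\qquad|\nu'|\le CN^{-\gamma}|\nu| .\tag{D1}$$
The lemma follows by applying (D1) a fixed number $j>(M+1)/\gamma$ of times, to the sets $A,A_{4s},A_{8s},\dots$, with $4js<\min(\eta,\operatorname{dist}(A,\mathbb T))$.

Cover $A$ by $O(N^{2\gamma})$ disks $\Delta$ of radius $N^{-\gamma}$ centered in $A$. Order the real Schur form so that the eigenvalues in $A_s$ come last, and let $Y$ be the corresponding trailing block. We condition on the diagonal blocks. With high probability, they have operator norm at most 3, and every $\Delta$ contains $n_\Delta\ge N^{1-3\gamma}$ eigenvalues.

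For $z\in A_{5s}\setminus A_{2s}$, the resolvents $R_i$ of the diagonal blocks of $Y$ are bounded by a constant. Expand $(z-Y)^{-1}$ as a sum over increasing sequences of blocks, as in Ref. [20]. Different sequences give orthogonal terms, so in the Frobenius norm
$$\mathbb E\,\|(z-Y)^{-1}\|^2=N\Big[\prod_i\big(1+\|R_i\|^2/N\big)-1\Big]\le CN .\tag{D2}$$

Triangularize the $2\times2$ blocks by unitary matrices. Let $\Pi_\Delta$ be the orthogonal projection on the resulting Schur vectors whose eigenvalues lie in $\Delta$. The matrix $\Pi_\Delta(z-X)^{-1}$ is holomorphic outside $A_s$. Its trace is $\sum_{\lambda\in\Delta}(z-\lambda)^{-1}$, and its Frobenius norm is at most that of $(z-Y)^{-1}$.

Put $y_\Delta^T=\|m\|\,m^T\Pi_\Delta/n_\Delta$. Then w.h.p. $\|y_\Delta\|\le2N^{3\gamma}$, and
$$y_\Delta^T(z-X)^{-1}b=\frac{m^T\Pi_\Delta(z-X)^{-1}m}{n_\Delta}=\frac1{n_\Delta}\sum_{\lambda\in\Delta}\frac1{z-\lambda}+\mathcal E_\Delta(z),$$
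which defines $\mathcal E_\Delta$. The vector $m$ is independent of $X$, and $\mathbb E|m^TBm-\operatorname{tr}B|^2\le2\|B\|^2$ for any fixed matrix $B$. With (D2), we get
$$\mathbb E\sum_\Delta\int_{A_{5s}\setminus A_{2s}}|\mathcal E_\Delta|^2dA\le CN^{8\gamma-1}\ll N^{-2\gamma}.$$
Markov's inequality and the mean value property now show that w.h.p. all $|\mathcal E_\Delta|\le CN^{-\gamma}$ on $A_{4s}\setminus A_{3s}$.

Partition $A$ into Borel sets $\Delta'\subset\Delta$ and put $y=\sum_\Delta\nu(\Delta')y_\Delta$. The difference $\mathcal R=\hat\nu-y^T(z-X)^{-1}b$ is holomorphic outside $A_s$ and vanishes at infinity. On $A_{4s}\setminus A_{3s}$, it is bounded by $CN^{-\gamma}|\nu|$. Let $\vartheta$ be a smooth function that vanishes near $A_{3s}$ and equals one outside $A_{4s}$. Then $\vartheta\mathcal R=\widehat{\nu'}$ with $d\nu'=\pi^{-1}\mathcal R\,\bar\partial\vartheta\,dA$. This proves (D1). ∎

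## Appendix E: Upper bound

If $\omega=1$, we take $q=z^N$ and apply Eq. (9). Otherwise, choose a finite union $I\subset\Omega\cap\mathbb T$ of disjoint closed arcs, symmetric under conjugation, with $I\ne\emptyset,\mathbb T$. We choose it so that its complement has normalized length $2a<\omega+\epsilon$.

Let $I_s$ be the closed $s$-neighborhood of $I$ in $\mathbb T$. We identify angles with points of $\mathbb T$. Since $\Omega$ is open and star-shaped, we can fix $s>0$ and $T\ge1$ with
$$\Gamma=\{|z|\le1+s,\ \arg z\in I_{2s}\}\cup\{|z|\le e^{-T}\}\subset\Omega .$$
We construct a real monic $q$ of degree $N$ with all zeros in $\Omega$ and $\|q\|_*\le N^{a+4\epsilon}+1$.

**Step 1: A subharmonic weight.** Write $z=e^{-t+i\theta}$ and $D=U-\log|z|$. Thus $D=t+(e^{-2t}-1)/2$ for $t\ge0$, and $D=0$ for $t\le0$. Put $c_0=\pi/2s$ and
$$\kappa(\theta)=\cos\big(c_0\min\{\operatorname{dist}(\theta,I_s),s\}\big).$$
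Then $\kappa''\ge-c_0^2\kappa$ in the sense of distributions.

Let $\Lambda(t)=D(t)$ for $t\le t_0$, and continue $\Lambda$ as a $C^1$ solution of $\Lambda''=c_0^2\Lambda$. For small $t_0>0$, we have $\Lambda''\ge c_0^2\Lambda$ almost everywhere, so $\Lambda\kappa$ is subharmonic. As $t_0\to0$, the function $\Lambda$ tends to zero uniformly on $[0,T+1]$. We can therefore fix $t_0$ so that also $\Lambda''\le D''$ and $\Lambda<1/2$ on this interval. Define
$$\tilde D=\begin{cases}\max\{\Lambda\kappa,\ (t-T)/2\},&t\le T+1,\\ (t-T)/2,&t\ge T+1.\end{cases}$$
This function is subharmonic on $\mathbb C\setminus\{0\}$ and satisfies $0\le\tilde D\le D$. It vanishes outside $\Gamma$, and it equals $D$ where $t\le t_0$ and $\theta\in I_s$.

The weight
$$\Phi=2N\tilde D+(2N-4)\log|z|$$
equals $(N-4)\log|z|$ plus a constant near zero. It is therefore subharmonic on $\mathbb C$. For $t\ge T+1$, we have $D-\tilde D\ge t/2$. It follows that
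$$e^{-\Phi}=|z|^4e^{2N(D-\tilde D)}e^{-2NU}\ge c\,e^{-2NU}\quad\text{on }\mathbb D .\tag{E1}$$

**Step 2: The target function.** We claim that there are $M\ge20$ and a real polynomial $\varphi$ in $1/z$, with $\varphi(\infty)=0$, such that
$$\begin{aligned}\operatorname{Re}\varphi&<a+\epsilon&&\text{on }\mathbb T,\\ \operatorname{Re}\varphi&<a+\epsilon-\tfrac12&&\text{on the closure of }\mathbb T\setminus I,\\ \operatorname{Re}\varphi&<-M&&\text{at the endpoints of }I,\\ \operatorname{Re}\varphi&>10-M&&\text{outside }\Omega .\end{aligned}\tag{E2}$$

The step function equal to $a$ in the interior of $I$ and to $a-1/2$ elsewhere has mean zero. Approximating it from below by a continuous function, and then by a cosine polynomial, gives a real polynomial $\varphi_0$ in $1/z$ with $\varphi_0(\infty)=0$ that satisfies the first two conditions. Let $M$ be 20 plus the supremum of $|\varphi_0|$ on $\mathbb T\cup(\mathbb C\setminus\Omega)$.

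For an endpoint $\zeta$ of $I$, put
$$\pi_\zeta(z)=\frac{\eta'\zeta}{z-(1-\eta')\zeta}.$$
We have $\pi_\zeta(\zeta)=1$ and $\operatorname{Re}\pi_\zeta\ge-\eta'$ on $\mathbb T$, while $\pi_\zeta=O(\eta')$ outside $\Omega$. For small $\eta'$, the function $\varphi_0-2M\sum_\zeta\pi_\zeta$ thus satisfies all four conditions with a positive margin.

Its poles lie in the connected set $\Omega\cap\mathbb D$, which contains zero. By Runge's theorem, it can be approximated uniformly outside this set by polynomials in $1/z$. Subtracting the value at infinity and symmetrizing gives $\varphi$.

Put $\Psi=N^{\varphi}$. By continuity, we can fix $0<\delta<\min(s,1)/4$ such that, for $\big||z|-1\big|\le3\delta$,
$$|\Psi|\le N^{a+\epsilon},\qquad|\Psi|\le N^{a+\epsilon-1/2}\ \text{ if }\theta\notin I,\qquad|\Psi|\le N^{-M}\ \text{ if }\theta\in I_\delta\setminus I .\tag{E3}$$

**Step 3: A cheap approximation.** Let $\tau$ be the expansion of $z^N/p$ in powers of $1/z$, truncated at order $L_1$. By (A4), its $k$th coefficient is at most $N^\eta(1+\eta)^k$ w.h.p., for any fixed $\eta>0$. We can choose $L_1=O(\log N)$, independently of $\eta<\delta/4$, so that
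$$|\tau-z^N/p|\le N^{-M}\qquad(|z|\ge1+\delta).\tag{E4}$$
We then fix $\eta$ so small that $|\tau|\le N^\epsilon$ for $|z|\ge1-\eta$, and that $1-3\eta>e^{-t_0}$.

Let $\vartheta_1(\theta)$ be smooth with values in $[0,1]$, equal to one on $I$ and to zero outside $I_\delta$. On the annulus $\mathcal A=\{1-\eta<|z|<1+3\delta\}$, put
$$\Psi_1=(1-\vartheta_1)\Psi,\qquad\Psi_2=\vartheta_1\tau\Psi .$$
By (E3), we have $|\Psi_1|\le N^{a+\epsilon-1/2}$, $|\Psi_2|\le N^{a+2\epsilon}$ and $\bar\partial\Psi_i=O(N^{1-M})$. Away from $\partial\mathcal A$, the Cauchy–Pompeiu formula gives
$$\mathbf 1_{\mathcal A}\Psi_i=\Psi_i^{\rm out}+\Psi_i^{\rm in}+O(N^{1-M}).\tag{E5}$$
The first two terms on the right are the Cauchy integrals over the outer and the inner boundary circle.

Expand the outer integrals in powers of $z$ and $\Psi_1^{\rm in}$ in powers of $1/z$. The coefficients are bounded by $\sup|\Psi_i|$. Truncating at a suitable order $L=O(\log N)$ gives a Laurent polynomial $F$ and a polynomial $S$ with
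$$\begin{aligned}|F-\Psi_1^{\rm out}-\Psi_1^{\rm in}|&\le N^{-M}&&(1-\eta/2\le|z|\le1+2\delta),\\ |S-\Psi_2^{\rm out}|&\le N^{-M}&&(|z|\le1+2\delta).\end{aligned}$$

The remaining term is $\Psi_2^{\rm in}=\hat\nu$, for a measure $\nu$ on $A=(1-\eta)I_\delta$ with $|\nu|\le N^{a+2\epsilon}$. Lemma 4, with $\eta/2$ in place of $\eta$, provides $q_\nu$ with $q_\nu/p=\Psi_2^{\rm in}+O(N^{1-M})$ outside
$$Z=\{1-2\eta\le|z|\le1+\delta,\ \theta\in I_{2\delta}\}.$$
We define
$$\hat q=z^NF+pS+q_\nu .$$
The three terms are controlled by Eq. (9), by (A3) with $\|p\|_*=1$, and by Lemma 4, respectively. Together they give
$$\|\hat q\|_*\le N^{a+4\epsilon}.\tag{E6}$$

Let $\vartheta_0(t)$ be smooth, equal to one for $t\le T+1$ and to zero for $t\ge T+2$. Put $Q_0=\vartheta_0z^N\Psi$. We claim that
$$|\hat q-Q_0|\le N^{6-M}e^{NU}\qquad\text{on }\{|z|\le1+2\delta\}\setminus Z .\tag{E7}$$
On this set, (A1) and (E5) give $pS+q_\nu=\mathbf 1_{\mathcal A}\,p\,\Psi_2+O(N^{5-M}e^{NU})$. There are two cases.

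- If $|z|\ge1-\eta/2$, we also have $z^NF=z^N\Psi_1+O(N^{1-M}e^{NU})$. Up to these errors, $\hat q-Q_0=\vartheta_1\Psi\,(p\tau-z^N)$. Outside $Z$, this vanishes unless $|z|>1+\delta$, and there (E4) and (A1) bound it by $N^{5-M}e^{NU}$.
- If $|z|<1-\eta/2$, then $\mathbf 1_{\mathcal A}\Psi_2=0$ outside $Z$. Both $z^NF$ and $Q_0$ are at most $N^C|z|^{N-L}$. This is $O(e^{-cN}e^{NU})$, because $D\ge ct$ in this region.

This proves (E7).

**Step 4: Correction to an exact polynomial.** We use Hörmander's theorem [21, Theorem 4.4.2]. If $\Phi$ is subharmonic on $\mathbb C$ and the right side below is finite, then $\bar\partial u=v$ has a solution with
$$\int\frac{|u|^2e^{-\Phi}}{(1+|z|^2)^2}\,dA\le\int|v|^2e^{-\Phi}dA .\tag{E8}$$
Turning approximate polynomials into exact ones in this way is a standard device for planar orthogonal polynomials [22].

Let $\vartheta$ be a smooth cutoff with values in $[0,1]$ that equals one near $Z$ and is supported in
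$$\{1-3\eta<|z|<1+2\delta,\ \theta\in I_{3\delta}\}\subset\Gamma .$$
Put $Q=Q_0+\vartheta(\hat q-Q_0)$. Then
$$v:=\bar\partial Q=(\hat q-Q_0)\,\bar\partial\vartheta+z^N\Psi\,\bar\partial\vartheta_0 .$$
On the support of the first term, $\tilde D=D$ and (E7) applies. On the support of the second, $\tilde D\ge1/2$ and $|\Psi|\le N^C$. The right side of (E8) is therefore $O(N^{12-2M})$. Let $u$ be the corresponding solution. Then $q=Q-u$ is an entire function.

Outside $\Gamma$, we have $Q=z^N\Psi$ and $\tilde D=0$. Thus $u/z^N$ is holomorphic there, with $L^2$ norm $O(N^{6-M})$. The compact set $\Gamma$ has positive distance from $\mathbb C\setminus\Omega$. By the mean value property, $u/z^N$ tends to zero at infinity and is $O(N^{6-M})$ outside $\Omega$.

Since $\Psi(\infty)=1$, the function $q$ is a monic polynomial of degree $N$. By the last line of (E2),
$$|q/z^N-\Psi|<|\Psi|\qquad\text{outside }\Omega .\tag{E9}$$
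So all zeros of $q$ lie in $\Omega$.

To bound the norm, write $q-\hat q=(1-\vartheta)(Q_0-\hat q)-u$. By (E7), (E8) and (E1),
$$\int_{\mathbb D}|q-\hat q|^2e^{-2NU}dA=O(N^{12-2M}).$$
Since $M\ge20$, Eq. (B1) gives $\|q-\hat q\|_*\le1$.

Finally, replace the coefficients of $q$ by their real parts. The basis $(p_k)$ is real, so this does not increase $\|q\|_*$. It also preserves (E9), because $\Psi$ and $\Omega$ are symmetric under conjugation. With (E6), we obtain $\|q\|_*\le N^{a+4\epsilon}+1$. Since $\epsilon$ is arbitrarily small, this completes the proof of the theorem. ∎

## Appendix F: Half-planes and amplification

**The cases $\lambda_0\le0$.** If all zeros of a monic $q$ have negative real part, then $|q(1)|\ge1$. Lemma 3 with $\zeta=1$ gives $\|q\|_*\ge K^{-6}\sqrt N$. Conversely, $\|(z+s)^N\|_*$ tends to $\|z^N\|_*\le K\sqrt N$ as $s\downarrow0$. This proves the second line of Eq. (4).

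For $\lambda_0<0$, we have $|q(1)|\ge(1+|\lambda_0|/g)^N$, so (A1) makes the cost at least $e^{cN}$. The choice $q=(z+1+|\lambda_0|/g)^N$ costs at most $e^{CN}$, by (B1) and $\mu_k\ge e^{-N/2}$.

**Moving only the unstable eigenvalues.** Let $g>1$ and
$$\Theta(z)=\frac{\det(z-J-P)}{\det(z-J)}=1-n^T(z-J)^{-1}m .$$
Since w.h.p. $\|J\|_{\rm op}\le3g$, we have $|\Theta(x)|\le1+\|P\|$ for real $x\ge4g$.

Suppose that the stable eigenvalues of $J$ are kept, and that each of the others, $\lambda$, is replaced by a stable one, $\lambda'$. Then
$$\log\frac{|x-\lambda'|}{|x-\lambda|}\ge\frac{\operatorname{Re}\lambda-1}{x}-\frac C{x^2}.$$
By the circular law, the sum of $\operatorname{Re}\lambda-1$ over these eigenvalues is at least $cN$. A large fixed $x$ therefore gives $\|P\|\ge e^{c'N}$.

**Amplification.** Let $\mathcal B\ge1$ be the supremum in Eq. (6), and put $x_0=(1+g)/2$. For $\operatorname{Re}z\ge x_0$, the Laplace transform gives $\|(z-J-P)^{-1}\|_{\rm op}\le\mathcal B/(x_0-1)$. Hence
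$$1/\Theta=1+n^T(z-J-P)^{-1}m$$
is holomorphic on this half-plane and bounded by $1+C\mathcal B\|P\|$.

This function vanishes at the eigenvalues of $J$ in the half-plane. By the circular law, at least $cN$ of them lie in a fixed compact subset of its interior. Dividing by the corresponding Blaschke factors gives
$$|1/\Theta(4g)|\le e^{-c'N}(1+C\mathcal B\|P\|).$$
Together with $|\Theta(4g)|\le1+\|P\|$, this proves Eq. (6). ∎
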